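# The Optimality of Greedy Bandit Policies under Designed Priors

Claude

*Autonomous unpublished manuscript*

> Decision-makers who run sequential experiments often prefer to take, in every period, the action that currently looks best. Such greedy policies can lock onto an inferior action. Recent work shows that pseudo-observations make this rare over a finite horizon, if they are tuned to the unknown arm means. This paper shows that a suitable prior removes the entire first-order cost of acting greedily, with no knowledge of the means. For $K$-armed Bernoulli bandits, we construct one proper prior, independent of the horizon, under which always pulling the arm with the highest posterior mean attains the Lai–Robbins bound. It does so at almost every instance and at every instance with rational means. When the prior may depend on the horizon, the bound is attained at every instance with a unique best arm, and another prior gives the minimax rate $\sqrt{KT}$. When it may not, an exceptional set is unavoidable, and the prior can neither be independent across arms nor have a density.

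## 1. Introduction

Many sequential experiments are run by people who are unwilling to experiment. A physician wants to give each patient the treatment she believes is best, and a customer buys the product he expects to like most. Each acts on all the data gathered so far, and neither accepts a loss in order to inform later decisions.

In the multi-armed bandit model this behavior is the greedy policy, which pulls the arm with the highest posterior mean. Its weakness is well known. After a few unlucky rewards the best arm can be abandoned, and the mistake is never corrected. Optimal algorithms therefore add confidence bonuses, randomization, or forced sampling.

Zhou, Li, and Wang (2026) propose to keep the greedy rule and design its prior instead. They study the score $(S_i+\alpha)/(N_i+\beta)$, where $S_i$ and $N_i$ count the successes and pulls of arm $i$, and derive a regret envelope as the regularization grows. When $(\alpha,\beta)$ is calibrated to the horizon and the true means, the leading terms of this envelope are logarithmic in the horizon. Their implementable policies re-estimate the parameters along the way and are evaluated numerically.

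This raises a basic question. If the prior is fixed before the first observation, without knowledge of the means, how much must a greedy policy lose relative to one that is free to explore?

We show that, to first order, it need not lose anything. The key is to correlate the arms in the prior. Under an independent prior, the score of an abandoned arm is frozen. Under a correlated prior, rewards from the incumbent arm can discredit the hypothesis that dominates the posterior, and the hypothesis that replaces it can favor another arm. We arrange these replacements so that each arm receives the amount of sampling that the information-theoretic lower bound requires.

### 1.1. Literature Review

Lai and Robbins (1985) identified the optimal coefficient of $\log T$ in the regret at a fixed instance. It is attained by KL-UCB (Garivier and Cappé, 2011) and by Thompson sampling (Kaufmann et al., 2012). The optimal worst-case order is $\sqrt{KT}$ (Auer et al., 2002; Audibert and Bubeck, 2009).

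General results on greedy policies are negative. Incomplete learning by Bayesian agents goes back to Rothschild (1974). Banihashem et al. (2023) prove failure bounds for a wide class of myopic rules. Their Theorem 6.1, credited to Sellke, covers arbitrary correlated priors when the instance is drawn from the prior. Positive results rely on a favorable environment, such as linked rewards (Mersereau et al., 2009), diverse contexts (Bastani et al., 2021), or many nearly optimal arms (Bayati et al., 2020; Overman and Bayati, 2026). Our environment is the ordinary unstructured bandit.

Another line of work changes the decision rule or the information available to it. Reward-biased maximum likelihood (Kumar and Becker, 1982; Liu et al., 2020) tilts the likelihood by an amount that the algorithm increases over time. Incentivized exploration (Mansour et al., 2020) withholds the history from myopic agents. Here the agents see the whole history and apply Bayes' rule to one fixed prior.

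Our constructions borrow several ideas. Giving the arms turns as challenger comes from Lai and Robbins (1985), and biasing estimates to induce exploration comes from Kumar and Becker (1982). Freedman (1963, 1965) showed that posteriors can be made to wander, and Berk (1966) showed that a posterior favors the hypotheses closest to the truth. Myopic play under a prior with exactly one good arm appears in Feldman (1962). Leike and Hutter (2015) use priors to dictate the behavior of Bayesian agents in general history-dependent environments, whereas our priors charge only i.i.d. Bernoulli models.

### 1.2. Contributions

First, we show that greedy can be asymptotically optimal without knowing the horizon (Theorem 1, Part 1). To our knowledge, no prior was previously known under which its regret is even sublinear at almost every instance. The proof shows that a fixed prior can imitate a prior that changes over time (Theorem 3). Proposition 2 shows that the unusual features of the construction are necessary.

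Second, we treat the finite-horizon design problem (Theorem 1, Parts 2 and 3). Priors that depend only on $K$ and $T$ attain the Lai–Robbins constant and the minimax rate. The main tool is an exact representation of a family of index policies as greedy policies (Theorem 4).

Section 2 states the results, Section 3 constructs the priors, and Section 4 concludes. The proofs are in the electronic companion.

## 2. Optimal Regret for Greedy Bernoulli Bandits

### 2.1. Problem Setup

An instance is a vector $p\in(0,1)^K$ with $K\ge2$. Each pull of arm $i$ returns an independent Bernoulli$(p_i)$ reward. Let $\star$ be an optimal arm, let $\delta_i=p_\star-p_i$, and let $\delta_{\min}$ be the smallest positive gap. We consider instances with at least one suboptimal arm, since otherwise there is no regret. If $N_i(T)$ counts the pulls of arm $i$ in $T$ periods, the regret is
$$R_T(p)=\sum_i\delta_i\,\mathbb E_p[N_i(T)].$$

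Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence. The Lai–Robbins constant is
$$c^\star(p)=\sum_{i:\,\delta_i>0}\frac{\delta_i}{\mathrm{kl}(p_i,p_\star)}.$$
We use the lower bound in the following form (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020, Chapter 16). Let $p'$ be obtained from $p$ by raising a suboptimal mean $p_i$ to $p_i'>p_\star$. If a sequence of policies, one for each horizon, has regret $o(T^a)$ for every $a>0$ at both $p$ and $p'$, then
$$\liminf_{T\to\infty}\frac{\mathbb E_p[N_i(T)]}{\log T}\ge\frac1{\mathrm{kl}(p_i,p_i')}.\tag{1}$$

### 2.2. Greedy Policies with General Priors

A state $h=(s_i,f_i)_{i\le K}$ lists the successes and failures of each arm. Put $n_i=s_i+f_i$, $\bar x_i=s_i/n_i$, and $|h|=\sum_in_i$. The likelihood is $\mathcal L_h(\theta)=\prod_i\theta_i^{s_i}(1-\theta_i)^{f_i}$.

A *prior* is a finite nonzero measure $\mu$ on $(0,1)^K$. We leave priors unnormalized, since scaling does not affect the posterior. The *score* of arm $i$ is its posterior mean,
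$$\widehat p_i^{\,\mu}(h)=\frac{\int\theta_i\,\mathcal L_h\,d\mu}{\int\mathcal L_h\,d\mu}.$$
The *greedy policy* pulls an arm of maximal score in every period, breaking ties uniformly at random. There are no forced initial pulls. Its regret is denoted by $R_T^\mu(p)$. Independent $\mathrm{Beta}(\alpha,\beta-\alpha)$ priors, with $0<\alpha<\beta$, give the score of Zhou et al. (2026).

### 2.3. Attaining the Lower Bounds

**Theorem 1 (Optimality of greedy).** *Fix $K\ge2$.*

1. ***Unknown horizon.*** *There is a prior $\Pi_\infty$ with full support such that*
$$\lim_{T\to\infty}\frac{R_T^{\Pi_\infty}(p)}{\log T}=c^\star(p)$$
*for Lebesgue-almost every $p$, and for every $p$ with rational coordinates.*

2. ***Known horizon, every instance.*** *There are priors $\Pi_T$, depending only on $K$ and $T$, such that*
$$\lim_{T\to\infty}\frac{R_T^{\Pi_T}(p)}{\log T}=c^\star(p)$$
*for every $p$ with a unique optimal arm.*

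3. ***Known horizon, finite-time bound.*** *There is an absolute constant $C$ such that, for every $T\ge K$, some prior $\Pi_T'$ satisfies, for all $p$,*
$$R_T^{\Pi_T'}(p)\le C\min\Big\{\sqrt{KT},\ \frac K{\delta_{\min}}+\sum_{i:\,\delta_i>0}\frac{\log(eT/K)}{\delta_i}\Big\}.$$

*The conclusions hold under any tie-breaking rule. The priors in Parts 2 and 3 can be taken to have smooth positive densities.*

By (1), no policy with subpolynomial regret on the instances covered by Part 1 or Part 2 has a smaller constant at any of them. The order $\sqrt{KT}$ in Part 3 is also unimprovable.

Part 1 has an exceptional set, and its prior is correlated and discrete. The next result shows that these features cannot be removed.

**Proposition 2 (Limits of horizon-free priors).** *Let $\Pi$ be a prior with full support, and let $\mathcal F$ be the set of instances with $\liminf_TR_T^\Pi(p)/T>0$.*

1. *The set $\mathcal F$ is nonempty.*
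2. *If $\Pi$ has a density, then $\mathcal F$ has positive Lebesgue measure.*
3. *If $\Pi$ is a product measure, then $\mathcal F$ contains every instance with a suboptimal arm.*

The first two parts adapt Sellke's martingale argument. The third uses the score-minimum comparison of Zhou et al. (2026). Theorem 1 is consistent with known failure results because $\Pi_\infty$ puts all its mass on exceptional instances.

### 2.4. Proof Roadmap: Passing the Posterior between Components

Define the *evidence* of a prior $\mu$ by
$$Z_\mu(h)=\frac{\int\mathcal L_h\,d\mu}{\sup_\theta\mathcal L_h(\theta)}=\int\exp\Big\{-\sum_in_i\,\mathrm{kl}(\bar x_i,\theta_i)\Big\}\,d\mu(\theta),$$
where terms with $n_i=0$ vanish. If $\mu$ is a sum of components, its scores are the averages of the component scores, weighted by evidence. A component with dominant evidence therefore controls the policy.

Each of our priors is a sum of components with separate tasks. A component is made to fit the data slightly badly, so that its evidence decays and a successor takes over once its task is done. Appendix B carries this out for infinitely many components and proves Part 1. Appendix C proves Part 3, and Appendix D uses it as the first of three components to prove Part 2. Appendix E proves Proposition 2.

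## 3. Designing the Priors

We write $[\theta]$ for the unit point mass at $\theta$.

### 3.1. A Horizon-Free Prior

For $k\ge1$, define
$$M_k=2^{k^2},\qquad W_k=2^{k^3},\qquad B_k=W_{k+3K},$$
and, with $\gamma=\sqrt2-1$, the grid
$$G_k=\Big\{\frac{a-\gamma}{M_k}:a=1,\dots,M_k\Big\}.$$
Let $j(k)$ be the arm congruent to $k$ modulo $K$. Let $\mathcal S_k$ be the set of $\theta\in G_k^K$ in which $j(k)$ is the unique best arm. The prior is
$$\Pi_\infty=\sum_{k\ge1}e^{-W_k}\mu_k,\qquad\mu_k=\sum_{\theta\in G_k^K}\big(1+B_k\mathbf 1\{\theta\in\mathcal S_k\}\big)[\theta].\tag{2}$$
The *layer* $\mu_k$ is a uniform prior on a grid, biased in favor of arm $j(k)$. Its mass is $e^{O(k^3)}$, so $\Pi_\infty$ is finite. The grids become dense, so $\Pi_\infty$ has full support.

Call $x\in(0,1)$ *regular* if it lies in no $G_k$ and
$$\operatorname{dist}(x,G_k)\ge k^{-2}M_k^{-1}\quad\text{for all large }k.$$
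The inequality fails on a set of measure at most $2k^{-2}$. By the Borel–Cantelli lemma, almost every $x$ is regular. A rational $x$ with denominator $q$ is also regular, since $\operatorname{dist}(x,G_k)\ge\operatorname{dist}(q\gamma,\mathbb Z)/(qM_k)$. An instance is regular if all its means are.

At a regular instance, each layer loses evidence at a steady rate whichever arms are pulled, because its grid misses the true means. Finer layers start further behind but lose more slowly. The posterior therefore passes through the layers in order and keeps track of time.

Let *phase $k$* consist of the states with $W_{k+1}\le|h|<W_{k+2}$.

**Theorem 3 (Posterior clock).** *Let $p$ be regular. For all large $k$ there is an event $E_k$, with $\mathbb P_p(E_k^c)\le2Ke^{-2M_k^2}$, on which the following holds under any policy.*

1. *Throughout phase $k$, the layers other than $k$ and $k+1$ have total posterior weight at most $2e^{-W_k}$.*
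2. *While $W_{k+1}\le|h|\le2W_{k+1}$, the same bound holds for the layers other than $k$.*

At time $t$, the posterior thus favors one arm by a factor $B_k=t^{1+o(1)}$, and the favored arm rotates. This bias is large enough to revive an abandoned optimal arm. It is also small enough that about $\log t/\mathrm{kl}(p_i,p_\star)$ pulls of a suboptimal arm $i$ overcome it.

### 3.2. Index Policies as Greedy Policies

Now fix the horizon $T$. Let $u,v:\{0,\dots,T+1\}\to\mathbb R$ be strictly increasing and concave, with increments $u'_r=u(r+1)-u(r)$ and $v'_r=v(r+1)-v(r)$. For $\Lambda>0$, define
$$\nu^-=\sum_{r=0}^Te^{-\Lambda(u(r)-ru'_r)}\big[e^{-\Lambda u'_r}\big],\qquad\nu^+=\sum_{r=0}^Te^{-\Lambda(v(r)-rv'_r)}\big[1-e^{-\Lambda v'_r}\big],$$
$$\nu_\Lambda(d\theta)=\sum_{i=1}^K\nu^+(d\theta_i)\prod_{j\ne i}\nu^-(d\theta_j).$$
This prior says that exactly one arm is good. Put
$$\Phi_i(h)=v(f_i)+\sum_{j\ne i}u(s_j),\qquad\Phi(h)=\min_i\Phi_i(h).$$

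**Theorem 4 (Separable indices are greedy).** *At each state with $|h|\le T$, as $\Lambda\to\infty$,*
$$\log Z_{\nu_\Lambda}(h)=-\Lambda\Phi(h)+O(1).$$
*The sum of the scores tends to one, and the score of every arm that does not maximize $u(s_i)-v(f_i)$ tends to zero. Hence, for large $\Lambda$, every greedy choice within the horizon maximizes $u(s_i)-v(f_i)$.*

We apply this to an upper confidence bound for the successes and a lower confidence bound for the failures. Given $A\ge1$, let $\ell(x)=2\log(1+A/x)$ and
$$U(s)=s+\sqrt{2s\ell(s)}+\ell(1),\qquad V(f)=f\exp\Big\{-\sqrt{\tfrac{2\ell(f)}f}-\tfrac{\ell(f)}f\Big\},$$
with $U(0)=\ell(1)$ and $V(0)=0$. Define the index
$$J(s,f)=\frac{U(s)}{U(s)+V(f)}.\tag{3}$$

Take $u=\log U$, and $v=\log V$ on $f\ge1$. Appendix C checks that both are strictly increasing and concave. Choose a finite $v(0)$ so low that $v$ remains concave and $u(0)-v(0)>u(T)-v(1)$. Every maximizer of $u(s_i)-v(f_i)$ then maximizes $J(s_i,f_i)$.

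The prior $\Pi_T'$ is $\nu_\Lambda$ with $A=T/K$ and $\Lambda$ large.

### 3.3. A Horizon-Aware Prior with the Optimal Constant

Let $L=\log T$, with $T$ large. The prior $\Pi_T$ has three components.

*Screening.* The first component finds a likely best arm cheaply. Take $\nu_\Lambda$ as above with $A=L^{K+8}$. Choose $\Phi_0$ with $L^{K+7}\le e^{\Phi_0}\le2L^{K+7}$ that differs from $\Phi(h)$ at every state with $|h|\le T$.

*Testing.* The second component says that one arm, the *leader*, has an unknown mean $y$, and that every other arm is nearly perfect or nearly worthless. For $y\in[1/L,1-1/L]$ and $x\in(0,y)$, let
$$b=\log\frac{1-x}{1-y},\qquad\sigma=\frac1b\log\frac yx.$$
Define
$$\xi_y=\big[1-e^{-L^3}\big]+\int_0^ye^{-L^4/b}\big[e^{-L^3\sigma}\big]\,dx,\qquad\tau(d\theta)=\sum_{j=1}^K\int_{1/L}^{1-1/L}[y](d\theta_j)\prod_{i\ne j}\xi_y(d\theta_i)\,dy.$$
The weights are chosen so that an arm looks nearly perfect until a likelihood-ratio test with threshold $T$ shows that its mean is below $y$.

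*Fallback.* The third component limits the damage when screening errs. It is the regularized greedy prior
$$\omega(d\theta)=e^{-L^5}\prod_i\theta_i^{L^3}\,d\theta_i,\qquad\text{with scores}\quad\widehat p_i^{\,\omega}=\frac{s_i+L^3+1}{n_i+L^3+2}.$$

Finally, set
$$\Pi_T=e^{\Lambda\Phi_0}\nu_\Lambda+\tau+\omega.\tag{4}$$
By Theorem 4, as $\Lambda\to\infty$ the weight of the first component tends to one where $\Phi<\Phi_0$ and to zero where $\Phi>\Phi_0$. There are finitely many states, so we can fix $\Lambda$ large enough that:

- where $\Phi<\Phi_0$, every greedy arm maximizes $u(s_i)-v(f_i)$;
- where $\Phi>\Phi_0$, every greedy arm is greedy for $\tau+\omega$.

Since $\Phi$ never decreases along a trajectory, the first regime is an initial segment of time. We call it the *screening period*.

## 4. Conclusion

A decision-maker who always takes the action with the highest posterior mean can learn as efficiently, to first order, as any exploring algorithm. The failures of greedy policies on typical instances come from the priors that are usually paired with them. Proposition 2 identifies the part of the failure that no fixed prior can remove.

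The priors here are designed objects and are not meant to describe natural beliefs. Part 3 of Theorem 1 is a finite-time result with an explicit index. Parts 1 and 2 are asymptotic, and we make no claim about their performance at practical horizons. Two questions remain open in this paper: whether one horizon-dependent prior can satisfy Parts 2 and 3 together, and whether correlation is still necessary when the horizon is known.

---

# Electronic Companion

## A. Standard Inequalities and Conventions

Each arm has its own infinite reward stream, and $\bar X_{i,n}$ is the average of the first $n$ rewards of arm $i$. We use
$$2(x-y)^2\le\mathrm{kl}(x,y)\le\frac{(x-y)^2}{y(1-y)},\tag{A.1}$$
$$\mathrm{kl}(x,z)\ge\mathrm{kl}(x,y)+\mathrm{kl}(y,z)\quad\text{if $y$ lies between $x$ and $z$}.\tag{A.2}$$
The two sides of (A.2) differ by $(y-x)(\operatorname{logit}z-\operatorname{logit}y)\ge0$.

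Ville's inequality states that a nonnegative supermartingale satisfies $\mathbb P(\sup_tY_t\ge a)\le\mathbb E[Y_0]/a$. It gives the maximal Chernoff bound
$$\mathbb P\big(\exists n\ge N:\ \bar X_{i,n}\le p_i,\ \mathrm{kl}(\bar X_{i,n},p_i)\ge a\big)\le e^{-Na},\tag{A.3}$$
and the same bound for upper deviations. By (A.1), a one-sided deviation of size $a$ at some $n\ge N$ has probability at most $e^{-2Na^2}$. Summing over $n$ gives
$$\mathbb E\,\#\{n\ge1:\bar X_{i,n}\ge p_i+a\}\le\frac1{2a^2}.\tag{A.4}$$

In Appendices B and D we fix $p$ and $\varepsilon>0$ such that $7\varepsilon$ is smaller than $\delta_{\min}$ and than every $p_i$ and $1-p_i$. For a suboptimal arm $i$, put
$$d_i=\mathrm{kl}(p_i+2\varepsilon,\ p_\star-5\varepsilon).$$
Then $d_i\to\mathrm{kl}(p_i,p_\star)$ as $\varepsilon\to0$. In those two appendices, constants and the meaning of "large" may depend on $K$, $p$, and $\varepsilon$.

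## B. Analysis of the Horizon-Free Prior

Throughout, $p$ is regular. We repeatedly use $W_{k+1}\ge W_kM_k^3$.

### B.1. Proof of Theorem 3

Let $E_k$ be the event that $|\bar X_{i,n}-p_i|\le M_k^{-2}$ for all $i$ and all $n\ge M_k^6$. The probability bound follows from (A.3).

Assume $E_k$, and let $h$ be a state in phase $k$ with $t=|h|$. Define
$$\Gamma_l=\min_{\theta\in G_l^K}\sum_in_i\,\mathrm{kl}(\bar x_i,\theta_i),\qquad z_l=e^{-W_l}Z_{\mu_l}(h).$$
The posterior weight of layer $l$ is proportional to $z_l$. Writing $|\mu|$ for total mass, we have
$$e^{-W_l-\Gamma_l}\le z_l\le|\mu_l|\,e^{-W_l-\Gamma_l}.\tag{B.1}$$

*Step 1. Layer $k$ fits well.* Let $y_i$ be the point of $G_k$ nearest to $\bar x_i$. Then $|y_i-\bar x_i|\le1/M_k$ and $y_i(1-y_i)\ge1/(5M_k)$. By (A.1), $\mathrm{kl}(\bar x_i,y_i)\le1$ for large $k$. If $n_i\ge M_k^6$, then $y_i$ is close to $p_i$, and (A.1) gives $\mathrm{kl}(\bar x_i,y_i)\le C/M_k^2$. Since $t\ge M_k^8$ for large $k$,
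$$\Gamma_k\le Ct/M_k^2+KM_k^6\le C't/M_k^2.\tag{B.2}$$

*Step 2. Earlier layers fit badly.* Some arm has $n_i\ge t/K\ge M_k^6$. For large $k$, regularity gives $\operatorname{dist}(p_i,G_l)\ge k^{-2}M_{k-1}^{-1}$ for every $l<k$. The finitely many small $l$ are covered because $p_i$ lies on no grid.

On $E_k$, the distance from $\bar x_i$ to $G_l$ is at least half this bound. By (A.1), for large $k$ and all $l<k$,
$$\Gamma_l\ge\frac t{2Kk^4M_{k-1}^2}\ge\frac{2^kt}{M_k^2}.$$
Since $t/M_k^2\ge W_k$, (B.1) and (B.2) give
$$\sum_{l<k}\frac{z_l}{z_k}\le|\Pi_\infty|\exp\Big\{W_k-(2^k-C')\frac t{M_k^2}\Big\}\le e^{-W_k}.$$

*Step 3. Later layers have too little mass.* Let $r\in\{k+1,k+2\}$ and suppose $t\le2W_r$. For large $k$, (B.2) gives $W_k+\Gamma_k\le W_r/4$. Also $\sum_{l\ge r}|\mu_l|e^{-W_l}\le e^{-W_r/2}$. Hence
$$\sum_{l\ge r}\frac{z_l}{z_k}\le e^{-W_r/4}\le e^{-W_k}.$$
Together with Step 2, the choice $r=k+2$ proves the first claim, and $r=k+1$ proves the second. ∎

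### B.2. Revival of the Optimal Arm

**Lemma B.1.** *For large $k$ with $j(k)=\star$,*
$$\mathbb P\big(N_\star(2W_{k+1})<M_k\big)\le\mathbb P(E_k^c)+CM_k^{K+1}/B_k.$$

*Proof.* Let $x$ be the smallest point of $G_k$ above $p_\star$, and let $x'=x+1/M_k\in G_k$. Given $\theta\in G_k^K$, define $\theta'\in\mathcal S_k$ by
$$\theta'_\star=x',\qquad\theta'_i=\min\{\theta_i,x\}\quad(i\ne\star).$$
Let $\theta''$ agree with $\theta'$, except that $\theta''_\star=p_\star$. With $h_t$ the state at time $t$, set
$$Y_t=\sum_{\theta\in G_k^K}\frac{\mathcal L_{h_t}(\theta)}{\mathcal L_{h_t}(\theta'')}.$$

Consider the factor by which one pull multiplies a summand. For arm $\star$ it has mean one. For an arm $i\ne\star$ with $\theta_i\le x$ it equals one. For an arm $i\ne\star$ with $\theta_i>x$ its mean is
$$\frac{p_i\theta_i}x+\frac{(1-p_i)(1-\theta_i)}{1-x}=1+\frac{(\theta_i-x)(p_i-x)}{x(1-x)}\le1.$$
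Thus $Y_t$ is a nonnegative supermartingale with $Y_0=M_k^K$.

Since $x'\le p_\star+2/M_k$, every state with $n_\star\le M_k$ satisfies
$$\frac{\mathcal L_h(\theta'')}{\mathcal L_h(\theta')}\le\Big(\frac{1-p_\star}{1-x'}\Big)^{M_k}\le C_0.$$
At such a state, $\sum_\theta\mathcal L_{h_t}(\theta)\le C_0Y_t\max_{\mathcal S_k}\mathcal L_{h_t}$. The posterior of $\mu_k$ therefore gives mass at most $C_0Y_t/B_k$ to the complement of $\mathcal S_k$. By Ville's inequality, this bound is at most $1/(4M_k)$ for all $t$, outside an event of probability $4C_0M_k^{K+1}/B_k$.

Outside that event and on $E_k$, consider a state with $W_{k+1}\le t\le2W_{k+1}$ and $n_\star\le M_k$. By Theorem 3, the full posterior gives $\mathcal S_k$ mass at least $1-1/(2M_k)$. On $\mathcal S_k$ we have $\theta_\star-\theta_i\ge1/M_k$ for every $i\ne\star$, so
$$\widehat p_\star-\widehat p_i\ge\frac1{M_k}\Big(1-\frac1{2M_k}\Big)-\frac1{2M_k}>0.$$
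Arm $\star$ is therefore pulled at every such state. Since $M_k\le W_{k+1}$, it reaches $M_k$ pulls by time $2W_{k+1}$. ∎

### B.3. Proof of Theorem 1, Part 1

*Step 1. A good event for each phase.* Let $F_k$ be the intersection of $E_k$ with the events
$$N_\star(W_{k+1})\ge M_{k-K}\qquad\text{and}\qquad\bar X_{\star,n}\ge p_\star-\varepsilon\ \text{ for all }n\ge M_{k-K}.$$
Some $k'\in[k-K,k-1]$ has $j(k')=\star$, and $2W_{k'+1}\le W_{k+1}$. Lemma B.1 and (A.3) give
$$\mathbb P(F_k^c)\le\frac{CM_k^{K+1}}{W_{k+2K}}+Ce^{-2\varepsilon^2M_{k-K}}.$$
Since $W_{k+2K}\ge W_{k+2}M_k^{6K-6}$ and $6K-6>K+1$,
$$\sum_{k>K}W_{k+2}\,\mathbb P(F_k^c)<\infty.\tag{B.3}$$

*Step 2. Scores on the good event.* Assume $F_k$, consider a state in phase $k$ with $|h|<T$, and let $l\in\{k,k+1\}$. The weights of $\mu_l$ lie between $1$ and $1+B_l$. Its posterior probabilities are therefore at most $1+B_l$ times those obtained from the uniform prior on $G_l^K$, under which the arms are independent.

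For arm $\star$, compare each grid value below $p_\star-3\varepsilon$ with a grid point in $[p_\star-2\varepsilon,p_\star-\varepsilon]$. By (A.1) and (A.2), the posterior of $\mu_l$ gives $\{\theta_\star\le p_\star-3\varepsilon\}$ mass at most
$$(1+B_l)M_l\,e^{-2\varepsilon^2M_{k-K}}.$$
This tends to zero as $k\to\infty$. By Theorem 3, $\widehat p_\star\ge p_\star-4\varepsilon$ for large $k$.

Now let $i$ be a suboptimal arm with
$$\bar x_i\le p_i+\varepsilon,\qquad n_i\ge(1+\varepsilon)\frac{\log T}{d_i}.\tag{B.4}$$
Compare each grid value above $p_\star-5\varepsilon$ with a grid point in $[p_i+\varepsilon,p_i+2\varepsilon]$. By (A.2) and $T\ge W_{k+1}$, the posterior of $\mu_l$ gives $\{\theta_i\ge p_\star-5\varepsilon\}$ mass at most
$$(1+B_l)M_l\,e^{-n_id_i}\le(1+B_l)M_l\,W_{k+1}^{-1-\varepsilon}.$$
This also tends to zero, because $(1+B_l)M_l=W_{k+1}^{1+o(1)}$. Hence $\widehat p_i<p_\star-4\varepsilon$ for all $k\ge k_0$, where $k_0$ does not depend on $T$. So arm $i$ is not pulled.

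*Step 3. Counting.* Every pull of arm $i$ occurs before phase $k_0$, or in a phase $k$ where $F_k$ fails, or at a state that violates (B.4). By (B.3) and (A.4),
$$\mathbb E[N_i(T)]\le(1+\varepsilon)\frac{\log T}{d_i}+O(1).$$
Letting $\varepsilon\to0$ gives $\limsup_TR_T^{\Pi_\infty}(p)/\log T\le c^\star(p)$ at every regular instance.

Replacing $p_i$ by a rational $p_i'>p_\star$ gives another regular instance, so (1) applies. Letting $p_i'\downarrow p_\star$ gives the matching lower bound. ∎

## C. Separable Indices and the Finite-Time Bound

### C.1. Proof of Theorem 4

Concavity gives $u(r)+(s-r)u'_r\ge u(s)$, with equality at $r=s$. For large $\Lambda$, we have $(1-\theta)^T\ge1/2$ at every atom of $\nu^-$. Hence, for $s+f\le T$,
$$\tfrac12e^{-\Lambda u(s)}\le\int\theta^s(1-\theta)^f\,d\nu^-\le(T+1)e^{-\Lambda u(s)}.$$
The same bounds hold for $\nu^+$, with $v(f)$ in place of $u(s)$. The $i$th summand of $\nu_\Lambda$ therefore has evidence $\exp\{-\Lambda\Phi_i(h)+O(1)\}$. This proves the first claim.

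Since $\Phi_i=\sum_ju(s_j)-\big(u(s_i)-v(f_i)\big)$, the posterior weight of summand $i$ tends to zero unless $i$ maximizes $u(s_i)-v(f_i)$. All atoms of summand $i$ converge to the $i$th unit vector, so the score of arm $i$ differs from this weight by $o(1)$. The remaining claims follow because there are finitely many states. ∎

### C.2. Properties of the Index

The function $x\ell(x)$ is increasing and concave, so $U$ and $\log U$ are strictly increasing and concave. The function
$$\frac{\ell(x)}x=\int_0^A\frac{2\,dy}{x(x+y)}$$
is decreasing and log-convex. Both it and its square root are therefore decreasing and convex. Hence $\log V$ is strictly increasing and concave on $[1,\infty)$, as Section 3.2 requires.

**Lemma C.1.** *Let $n=s+f\ge1$ and $\bar x=s/n$. Then*
$$\bar x\le J(s,f)\le\bar x+\sqrt{\frac{2\ell(n)}n}+\frac{\ell(1)}n.\tag{C.1}$$
*If $f\ge1$, then also $n\,\mathrm{kl}(\bar x,J(s,f))\ge\ell(n)$.*

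*Proof.* For $z\ge0$ we have $1+z+z^2/2\le e^z$ and $e^{-z-z^2/2}\ge1-z$. The second inequality gives $V(f)\ge f-\sqrt{2f\ell(f)}$. With $r=\sqrt{2n\ell(n)}+\ell(1)$, it follows that
$$s\le U\le s+r,\qquad(f-r)^+\le V\le f.$$
These bounds imply (C.1).

For the last claim, let $\psi(a,c)=a\log(a/c)-a+c$. This function is nonnegative and increases as $c$ moves away from $a$. For $s\ge1$ and $z=\sqrt{2\ell(s)/s}$, we have $U\ge s(1+z+z^2/2)$, so
$$\psi(s,U)\ge s\big(z+z^2/2-\log(1+z+z^2/2)\big)\ge\ell(s)\ge\ell(n).$$
For $s=0$, we have $\psi(0,U)=\ell(1)\ge\ell(n)$. With $z=\sqrt{2\ell(f)/f}$,
$$\psi(f,V)=f\big(z+z^2/2-1+e^{-z-z^2/2}\big)\ge\ell(f)\ge\ell(n).$$

Finally, with $\rho=n/(U+V)$,
$$n\,\mathrm{kl}(\bar x,J)=\psi(s,\rho U)+\psi(f,\rho V).$$
The first term is at least $\psi(s,U)$ if $\rho\ge1$. The second is at least $\psi(f,V)$ if $\rho\le1$. ∎

Let $J_{i,n}$ be the index of arm $i$ after $n$ pulls, and let $D=\sup_n(p_\star-J_{\star,n})^+$ be the drawdown of the optimal arm.

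**Lemma C.2.** *For every $x>0$, $\mathbb P(D\ge x)\le2/(Ax^2)$.*

*Proof.* Suppose $J_{\star,n}\le p_\star-x$. Then the arm has had a failure, and Lemma C.1 with (A.1) and (A.2) gives
$$\bar X_{\star,n}\le p_\star,\qquad\mathrm{kl}(\bar X_{\star,n},p_\star)\ge\ell(n)/n+2x^2.$$
By (A.3), this happens for some $n\in[2^j,2^{j+1})$ with probability at most
$$e^{-\ell(2^{j+1})/2-2^{j+1}x^2}\le\frac{2^{j+1}}Ae^{-2^{j+1}x^2}\le\frac2A\int_{2^j}^{2^{j+1}}e^{-yx^2}\,dy.$$
Summing over $j\ge0$ bounds $\mathbb P(D>x)$ by $2/(Ax^2)$. Continuity of this bound gives the claim. ∎

### C.3. Proof of Theorem 1, Part 3

Here $A=T/K$. The argument follows the analysis of MOSS (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Chapter 9).

For a suboptimal arm, let $\kappa_i=\#\{n\ge0:J_{i,n}\ge p_i+\delta_i/2\}$. If
$$n\ge\frac{256\log(e+A\delta_i^2)}{\delta_i^2}+\frac{8\ell(1)}{\delta_i},$$
then $\ell(n)\le2\log(e+A\delta_i^2)$, and (C.1) gives $J_{i,n}\le\bar X_{i,n}+\delta_i/4$. By (A.4),
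$$\delta_i\,\mathbb E[\kappa_i]\le\frac{265\log(e+A\delta_i^2)}{\delta_i}+8\ell(1).\tag{C.2}$$

The policy always maximizes $J$. An arm with $\delta_i>2D$ is therefore pulled at most $\kappa_i$ times, while a pull of any other arm costs at most $2D$. For $\eta>0$, Lemma C.2 gives $\mathbb E[D\mathbf 1\{D\ge\eta/2\}]\le8/(A\eta)$. The regret from arms with $\delta_i\ge\eta$ is thus at most
$$\sum_{i:\,\delta_i\ge\eta}\delta_i\,\mathbb E[\kappa_i]+\frac{16K}\eta.\tag{C.3}$$

Taking $\eta=\delta_{\min}$ gives the gap-dependent bound.

Now take $\eta=A^{-1/2}$. The arms with $\delta_i<\eta$ contribute at most $T\eta=\sqrt{KT}$. We have $\log(e+y^2)\le2y$ for $y\ge1$, and $\ell(1)\le2\sqrt A$. So (C.2) is at most $546\sqrt A$ whenever $\delta_i\ge\eta$, and (C.3) is at most $562\sqrt{KT}$. ∎

## D. Analysis of the Horizon-Aware Prior

Let $p$ have a unique optimal arm, and let $T$ be large. All states satisfy $|h|\le T$, and $o(1)$ terms are uniform over the states under discussion.

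### D.1. One Arm under the Testing Prior

We have $b\le\log L$. The bounds $\log(y/x)\ge(y-x)/y$ and $b\le(y-x)/(1-y)$ give $\sigma\ge(1-y)/y\ge1/L$. Thus $\xi_y$ consists of a *high* atom and a *low* part carried by $(0,e^{-L^2}]$.

Consider an arm with $s$ successes in $n=s+f$ pulls. Since $(1-e^{-L^2})^T\ge1/2$, the integrals of $\theta^s(1-\theta)^f$ over the two parts are, up to factors in $[1/2,1]$,
$$e^{-L^3f}\qquad\text{and}\qquad\int_0^ye^{-L^4/b-L^3\sigma s}\,dx.$$
Also $b(f-\sigma s)=n\,\mathrm{kl}(\bar x,y)-n\,\mathrm{kl}(\bar x,x)$. The posterior odds of low against high are therefore within a factor of two of
$$\int_0^y\exp\Big\{\frac{L^3}b\Big(n\,\mathrm{kl}(\bar x,y)-n\,\mathrm{kl}(\bar x,x)-L\Big)\Big\}\,dx.$$
Since $L^3/b\ge L^2$, two conclusions follow.

**(H)** If $n=0$, or $\bar x\ge y$, or $n\,\mathrm{kl}(\bar x,y)\le L-1$, then the posterior mean under $\xi_y$ is $1-o(1)$. Indeed, the expression in parentheses is at most $-1$ for every $x<y$.

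**(Lo)** If $i$ is suboptimal, $\bar x\le p_i+\varepsilon$, $y\ge p_\star-2\varepsilon$, and $n\ge(L+1)/d_i$, then the posterior mean is $o(1)$. Indeed, by (A.2) the expression is at least $1$ for $x\in[p_i+\varepsilon,p_i+2\varepsilon]$.

The maximal one-arm likelihood lies in $[2^{-n},1]$. Hence the one-arm evidence $\zeta_y=\int e^{-n\,\mathrm{kl}(\bar x,\theta)}\,d\xi_y(\theta)$ satisfies
$$\tfrac12e^{-L^3n}\le\zeta_y\le2^{n+1}e^{-L^2\min\{s,f\}}.\tag{D.1}$$

### D.2. Comparison of the Testing and Fallback Components

Let $E$ be the event on which both of the following hold:

- $|\bar X_{i,n}-p_i|\le\varepsilon$ for all $i$ and all $n\ge L^2$;
- for all $n\ge1$ and $y\le p_\star-\varepsilon$, either $\bar X_{\star,n}\ge y$ or $n\,\mathrm{kl}(\bar X_{\star,n},y)\le L-1$.

If the second condition fails at $n$, then (A.1) and (A.2) give $\bar X_{\star,n}<p_\star$ and $n\,\mathrm{kl}(\bar X_{\star,n},p_\star)\ge L-1+2n\varepsilon^2$. By (A.3) and a union bound, $\mathbb P(E^c)=O(1/T)$.

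The fallback component satisfies
$$e^{-2L^5}\le Z_\omega(h)\le e^{-L^5}.\tag{D.2}$$
The upper bound is immediate. For the lower bound, the uniform prior has one-arm evidence at least $1/(n+1)$, because $\int_0^1\theta^s(1-\theta)^fd\theta=1/\big((n+1)\binom ns\big)$. Its posterior mean is at least $1/(n+2)$. By Jensen's inequality, inserting $\theta^{L^3}$ multiplies the evidence by at least $(n+2)^{-L^3}$. The total loss over $K$ arms is $e^{-O(L^4)}$.

**Lemma D.1.** *On $E$, the following statements hold.*

1. *If two arms have at least $L^4$ pulls each, then $Z_\tau=o(Z_\omega)$.*
2. *If $n_j\ge L^8$ and all other arms have fewer than $L^4$ pulls, then the posterior of $\tau$ gives mass $1-o(1)$ to the event that $j$ is the leader and $|y-p_j|\le2\varepsilon$.*
3. *If $n_j\ge L^8$ and all other arms have $O(L)$ pulls, then $Z_\omega=o(Z_\tau)$.*

*Proof.* On $E$, an arm with $n\ge L^4$ has $\min\{s,f\}\ge\varepsilon n$, so (D.1) gives $\zeta_y\le e^{-\varepsilon L^2n/2}$. Consequently, every arm has $\zeta_y\le e^{L^4}$.

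In case 1, whichever arm is the leader, some other arm has at least $L^4$ pulls. Hence $Z_\tau\le K\exp\{KL^4-\varepsilon L^6/2\}$, which is $o(Z_\omega)$ by (D.2).

In case 2, let $\Sigma=\sum_{i\ne j}n_i$. By (A.1) and (D.1), the part of $\tau$ with leader $j$ and $|y-\bar x_j|\le1/T$ has evidence at least
$$T^{-1}2^{-K}e^{-L^3\Sigma}\ge e^{-KL^7}.\tag{D.3}$$
The part with another leader, or with $|y-p_j|>2\varepsilon$, has evidence at most $K\exp\{KL^4-2\varepsilon^2L^8\}$. This is negligible by comparison.

In case 3, the left side of (D.3) is $e^{-O(L^4)}$, and (D.2) gives the claim. ∎

### D.3. Proof of Theorem 1, Part 2

*Step 1. On $E$, every suboptimal arm has $O(L^{K+7})$ pulls.*

When arm $i$ is pulled during screening, $\Phi_i=\Phi<\Phi_0$. Since $u\ge0$, we have $V(f_i)\le2L^{K+7}$. The bound $V(f)\ge f-\sqrt{2f\ell(1)}$, with $\ell(1)=O(\log L)$, gives $f_i=O(L^{K+7})$. On $E$, it follows that $n_i=O(L^{K+7})$.

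After screening, we claim that no suboptimal arm with $n_i\ge L^8$ is pulled. On $E$ we always have $\widehat p_\star^{\,\omega}\ge p_\star-\varepsilon$. This score is $1-o(1)$ if $n_\star<L^2$, and otherwise it is a weighted average of $\bar x_\star$ and $(L^3+1)/(L^3+2)$. On the other hand, $\widehat p_i^{\,\omega}\le p_i+2\varepsilon$. So $\omega$ ranks $\star$ above $i$ by at least $4\varepsilon$.

If some arm other than $i$ has at least $L^4$ pulls, then $\tau$ has weight $o(1)$ by Lemma D.1, and the claim follows. Otherwise, Lemma D.1 shows that $\tau$ concentrates on leader $i$ with $y\le p_i+2\varepsilon\le p_\star-\varepsilon$. The definition of $E$ and (H) then give
$$\widehat p_\star^{\,\tau}=1-o(1),\qquad\widehat p_i^{\,\tau}\le p_i+2\varepsilon+o(1).$$
Both components rank $\star$ strictly above $i$, and so does their sum.

*Step 2. Screening usually succeeds.*

Let $F$ be the event that $D<\varepsilon$ and that $\bar X_{i,n}\le p_i+\varepsilon$ for all $i\ne\star$ and $n\ge\sqrt L$. Lemma C.2 with $A=L^{K+8}$ and (A.3) give $\mathbb P(F^c)=O(L^{-K-8})$.

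On $F$, (C.1) gives $J_{i,n}\le p_i+2\varepsilon<p_\star-D$ for $i\ne\star$ and $n\ge\sqrt L$. Each suboptimal arm is therefore pulled at most $\lceil\sqrt L\rceil$ times during screening. If screening ends before the horizon, then at that moment
$$L^{K+7}\le e^{\Phi_0}<e^{\Phi_\star}\le\max\{n_\star,1\}\,L^{K-1},$$
because $U(s_i)\le L$ for every $i\ne\star$. Hence $n_\star\ge L^8$.

*Step 3. Testing stops at the optimal sample size.*

Let $n_i^\ast=\lceil(L+1)/d_i\rceil$. We show by induction that, on $E\cap F$, we have $n_i\le n_i^\ast$ for all $i\ne\star$ at all times. By Step 2, this holds through the end of screening.

Suppose it holds at a later state. By Lemma D.1, the component $\omega$ has weight $o(1)$, and $\tau$ concentrates on leader $\star$ with $y\ge p_\star-2\varepsilon$. Under $\tau+\omega$, arm $\star$ thus has score at least $p_\star-2\varepsilon-o(1)$. By (Lo), an arm with $n_i=n_i^\ast$ has score $o(1)$. That arm is not pulled, which completes the induction.

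*Step 4. Regret synthesis.*

Combining the three steps,
$$\mathbb E[N_i(T)]\le n_i^\ast+O(L^{K+7})\,\mathbb P(F^c)+T\,\mathbb P(E^c)=\frac{\log T}{d_i}+O(1).$$
Letting $\varepsilon\to0$ gives the upper bound. The alternatives in (1) also have a unique optimal arm, so (1) gives the lower bound. ∎

*Smooth densities.* None of the proofs of Theorem 1 uses the tie-breaking rule. For fixed $T$, the finitely many scores within the horizon are continuous under weak convergence of the prior. At each state, the greedy arms of a sufficiently close prior are therefore greedy for the original one. Priors with smooth positive densities are weakly dense, which proves the last sentence of Theorem 1.

## E. Proof of Proposition 2

*Parts 1 and 2.* We first find a reachable state with unequal scores. If there were none, the policy would pull arms uniformly at random, and every state would be reachable. The states with a single success on arm 1 or on arm 2 would give
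$$\int(\theta_1-\theta_2)\theta_1\,d\Pi=\int(\theta_1-\theta_2)\theta_2\,d\Pi=0.$$
Then $\theta_1=\theta_2$ almost surely under $\Pi$, contradicting full support.

So let $h$ be a reachable state with $\widehat p_i(h)>\widehat p_j(h)$. It is reached with positive probability under every instance. Draw $\theta$ from the posterior at $h$ and continue the policy. The difference $\widehat p_i-\widehat p_j$ is then a martingale bounded by one. Stopping it when it first becomes nonpositive shows that it stays positive forever with probability at least $\widehat p_i(h)-\widehat p_j(h)$. On that event, arm $j$ is never pulled again.

Let $q(\theta)$ be the probability, under instance $\theta$, that arm $j$ is never pulled after $h$. This probability does not depend on $\theta_j$. We have shown that $\{\theta_{-j}:q>0\}$ has positive prior mass. The set is therefore nonempty, and it has positive Lebesgue measure if $\Pi$ has a density. Every instance with $p_{-j}$ in this set and $p_j>\max_{l\ne j}p_l$ belongs to $\mathcal F$.

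*Part 3.* Under a product prior, each score depends only on the arm's own rewards. Fix a suboptimal arm $i$. Along its reward stream, its score is positive and converges to $p_i$ almost surely, by posterior consistency for full-support priors on a Bernoulli mean (Freedman, 1963). Hence, for some $a>0$, the score stays above $a$ forever with positive probability.

Since zero is in the support of each marginal, there is an $n_0$ such that any optimal arm has score below $a$ after $n_0$ initial failures. By independence of the streams, with positive probability arm $i$ stays above $a$ and every optimal arm begins with $n_0$ failures. On this event no optimal arm is pulled more than $n_0$ times, so the regret is linear. ∎
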